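\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\erf}{erf}

\title[Adaptive propagation of chaos for the Hopfield model]{Adaptive Propagation of Chaos and its breakdown\\ for the Hopfield Model}
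\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many spins of the Hopfield model look independent to an observer who knows the patterns and chooses each site after seeing the previous spins. We consider $N$ spins and $M$ unbiased $\pm1$ patterns, where $M/N\to\alpha\ge0$ and $\beta(1+\sqrt\alpha)^2<1$. For $M=o(N)$ this covers every $\beta<1$. We show that the $k$ spins seen by any observer have relative entropy $O(Mk^2N^{-2}\log(eN/k))$ with respect to fair coin tosses. If $M\to\infty$, this adaptive form of propagation of chaos breaks down exactly at the scale $N/\sqrt{M\log M}$. For $k\sim cN/\sqrt{M\log M}$, the largest total variation distance attainable in $r$ rounds of observation converges to
\[
\erf\Big(\frac{c\beta}{4}\sqrt{\frac{1-1/r}{(1-\beta)^2-\alpha\beta^2}}\Big).
\]
In particular, for suitable $k$ all $k$-spin marginals are simultaneously close to the product measure, while two rounds reveal the interaction with probability tending to one. The results hold in probability with respect to the patterns.
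\end{abstract}

\subjclass[2020]{Primary: 82B44, 82B05 Secondary: 60G42, 60F05}
\keywords{Hopfield model, propagation of chaos, adaptive sampling, total variation distance, relative entropy}

\maketitle

\section{Introduction}

Propagation of chaos, a notion going back to Kac \cite{Kac}, says that a small part of a large mean-field system is hard to tell from a family of independent particles. For Gibbs measures, Ben Arous and Zeitouni \cite{BAZ} showed that the number $k$ of particles in this part may grow with the system size $N$. How fast it may grow is by now well understood in the Curie--Weiss model. At high temperature chaos persists exactly for $k=o(N)$ \cite{JKLM}, and the relative entropy of the marginals is of order $k^2/N^2$ \cite{JLT}.

For disordered systems the theory is more recent. The random field Curie--Weiss model is treated in \cite{KL}. For the Hopfield model \cite{PF,Hop} with $M$ patterns and $\beta<1$, L\"owe \cite{Lowe} proved that the first $k$ spins are asymptotically independent if $kM/N\to0$. He also showed that this fails for $k$ proportional to $N$ when $1\ll M\ll\sqrt N$. Genovese, Mikulincer and Piana \cite{GMP} then obtained chaos for $k=o(\sqrt N)$ when $M\sim\alpha N$ and $\beta(1+\sqrt\alpha)<1$.

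All these results concern the \emph{first} $k$ spins. In an exchangeable system nothing is lost by this: whichever rule is used to pick the next site from the spins seen so far, the observed sequence has the law of the first $k$ spins. A quenched Hopfield measure is not exchangeable, and the patterns indicate where to look. This leads to the question of the present paper. \emph{How many spins look independent to an observer who knows the patterns and is free to choose the sites, one after the other?}

At high temperature and for $M\to\infty$ the answer is $N/\sqrt{M\log M}$. We compute the limiting total variation distance on this scale, determine its dependence on the number of rounds of observation, and identify an asymptotically optimal observer. The transition cannot be seen in any marginal. On the same scale all $\binom Nk$ marginals are still uniformly close to the product measure.

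We are not aware of earlier work on this question for Gibbs measures. For non-exchangeable diffusions, Lacker, Yeung and Zhou \cite{LYZ} give entropy bounds that depend on the set of observed particles, but this set is chosen in advance. The closest results come from query complexity. Aaronson and Ambainis \cite{AA} showed that $\Omega(\delta^{-1}/\log(N/\delta))$ adaptive queries are needed to tell $N$ Gaussian variables with correlations at most $\delta$ from independent ones. Like them, we use the martingales that arise because the observer chooses the sites but not the values. A square root of a logarithm also occurs in the Fourier analysis of decision trees \cite{Tal,SSW,BS}: the moduli of the degree two coefficients of a tree of depth $k$ sum to $O(k\sqrt{\log N})$. Rounds of adaptivity have been studied in property testing \cite{CG}. None of these results is used below.

\subsection{The Model}

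Let $\xi_1,\dots,\xi_N$ be independent and uniformly distributed on $\{-1,+1\}^M$, with joint law $\P_\xi$. The Hopfield measure at inverse temperature $\beta>0$ is
\[
\mu_N(\sigma)=\frac1{Z_N}\exp\Big(\frac{\beta}{2N}\Big|\sum_{i=1}^N\sigma_i\xi_i\Big|^2\Big),\qquad\sigma\in\{-1,+1\}^N,
\]
where $|\cdot|$ is the Euclidean norm. We assume throughout that $M=M(N)$ and $\beta$ satisfy
\begin{equation}\label{eq:ass}
\frac MN\longrightarrow\alpha\in[0,\infty),\qquad \beta(1+\sqrt\alpha)^2<1 .
\end{equation}
For $\alpha=0$ this is the whole high-temperature regime considered in \cite{Lowe}.

An \emph{observer} $\cO$ of depth $k$ inspects distinct sites $i_1,\dots,i_k$ of a single sample $\sigma$ and records $s_t=\sigma_{i_t}$. The site $i_t$ is a function of $s_1,\dots,s_{t-1}$. We write $\mu_N^\cO$ for the law of $(s_1,\dots,s_k)$ under $\mu_N$. Let $\pi$ be the uniform law on $\{-1,+1\}$. Under $\pi^{\otimes N}$ the record of every observer has law $\pi^{\otimes k}$.

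An observer works in \emph{$r$ rounds} if it inspects the sites in at most $r$ consecutive batches, and each batch, including its size, is determined by the spins in the earlier batches. The value $r=\infty$ imposes no restriction. Define
\[
D_N^{(r)}(k)=\max\big\{\TV(\mu_N^\cO,\pi^{\otimes k}):\ \cO\text{ has depth $k$ and works in $r$ rounds}\big\}.
\]
The maximum is taken for each realization of $\xi$, so the observer knows the patterns. In particular, $D^{(1)}_N(k)$ is the largest distance between a $k$-spin marginal and $\pi^{\otimes k}$. We say that \emph{adaptive propagation of chaos} holds if $D_N^{(\infty)}(k)\to0$.

\subsection{Statement of the results}

The first theorem bounds the relative entropy for all observers at once. The number of patterns may be bounded or unbounded.

\begin{theorem}\label{thm:entropy}
Assume \eqref{eq:ass}. There is $C=C(\alpha,\beta)$ such that, with $\P_\xi$-probability tending to one, for all $k\le N$ and all observers $\cO$ of depth $k$,
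\[
\KL\big(\mu_N^\cO\,\|\,\pi^{\otimes k}\big)\le C\,\frac{Mk^2}{N^2}\,\log\frac{eN}k .
\]
In particular, $D_N^{(\infty)}(k)\to0$ in $\P_\xi$-probability if $k\sqrt{M\log(2M)}/N\to0$.
\end{theorem}

Our main result shows that the logarithm is needed and describes the breakdown. The \emph{greedy observer} with $r$ rounds uses $r$ batches of sizes as equal as possible, or $k$ batches of size one if $r=\infty$. It fills each batch with the uninspected sites whose conditional magnetizations, given the spins seen so far, are largest in modulus. Let $\erf(z)=\frac2{\sqrt\pi}\int_0^ze^{-u^2}du$.

\begin{theorem}\label{thm:profile}
Assume \eqref{eq:ass} and $M\to\infty$. Fix $r\in\mathbb N\cup\{\infty\}$ and let $k=k(N)$ satisfy
\[
\frac{k\sqrt{M\log M}}N\longrightarrow c\in(0,\infty).
\]
Then
\[
D_N^{(r)}(k)\longrightarrow\erf\Big(\frac{c\beta}{4}\sqrt{\frac{1-1/r}{(1-\beta)^2-\alpha\beta^2}}\Big)\qquad\text{in }\P_\xi\text{-probability}.
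\]
The greedy observer with $r$ rounds attains this limit.
\end{theorem}

For $r=1$ the limit is zero for every $c$. Two rounds do as well as unlimited adaptivity, at the price of inspecting $\sqrt2$ times as many spins.

\begin{corollary}\label{cor:sep}
Assume \eqref{eq:ass} and $M\to\infty$. If $k\sqrt{M\log M}/N\to\infty$, then $D_N^{(2)}(k)\to1$ in $\P_\xi$-probability. Moreover, there is a sequence $k=k(N)$ such that
\[
D_N^{(1)}(k)\longrightarrow0\quad\text{and}\quad D_N^{(2)}(k)\longrightarrow1\qquad\text{in }\P_\xi\text{-probability}.
\]
\end{corollary}

\begin{remark}
The observer needs the patterns as well as adaptivity. If $\cO$ does not depend on $\xi$, then for each $s$ the random variable $\mu_N^\cO(s)$ has the law of $\mu_N(\sigma_1=s_1,\dots,\sigma_k=s_k)$, because the $\xi_i$ are i.i.d. Hence $\E_\xi\,\TV(\mu_N^\cO,\pi^{\otimes k})$ is the same as for the first $k$ spins.
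\end{remark}

\begin{remark}
The expression $(1-\beta)^2-\alpha\beta^2$ vanishes on the line $\beta(1+\sqrt\alpha)=1$, which bounds the high-temperature region of \cite{Tala}. For $\alpha>0$ our assumption \eqref{eq:ass} stops short of this line. We expect Theorem~\ref{thm:profile} to hold up to it, but our proof needs log-concavity and does not give this.
\end{remark}

\subsection{Outline of the proofs}

We follow the conditional magnetizations of all sites while the observer proceeds.

\medskip\noindent\textit{Step 1: Mixture representation.}
As in \cite{Lowe} we start from the Hubbard--Stratonovich transformation. Under \eqref{eq:ass} the mixing measure is strongly log-concave, also after conditioning on spins. Convexity of this kind was used in \cite{BG,BB}.

\medskip\noindent\textit{Step 2: Bounds for all possible records.}
The observer depends on the disorder, so our estimates must hold for every set of inspected sites and all values of their spins. For a fixed set, the conditional magnetizations are smooth functions of a Rademacher sum built from the patterns at these sites. They concentrate well enough for a union bound.

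\medskip\noindent\textit{Step 3: A martingale argument.}
At any given time few sites are strongly magnetized, but the observer might find a new one at every step. We exclude this by a discrete It\^o formula for the squared overshoots of the magnetizations above a level. The underlying martingale is that of coordinate-by-coordinate localization \cite{CE}. This proves Theorem~\ref{thm:entropy}.

\medskip\noindent\textit{Step 4: The critical scale.}
After $t$ observations the magnetizations have Gaussian-type tails with variance $vt$, where $v\asymp M/N^2$. The best $k$ sites therefore have magnetization about $\sqrt{2vt\log(N/k)}$. Applying Step 3 twice shows that no observer does better. The martingale central limit theorem then gives Theorem~\ref{thm:profile}. The estimates on the disorder needed here are proved separately for $\alpha=0$ and $\alpha>0$.

\section{Preliminaries}

Put $g_i=\xi_i/\sqrt N$, so that $|g_i|^2=M/N$, and let $G$ be the $N\times M$ matrix with rows $g_i$. A subscript $B\subset[N]=\{1,\dots,N\}$ restricts a vector or a matrix to the rows in $B$. We write $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and $L^q$ norms, and
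\[
\|z\|_{(k)}=\max_{|B|\le k}|z_B|,\qquad \ell=\log\frac{eN}k,\qquad h=h_k=k\ell,\qquad\chi=\frac\beta{1-\beta}.
\]
There are at most $e^h$ subsets of $[N]$ of size at most $k$, and $h\ge\max(k,\log(eN))$. Constants $C$ may change from line to line. ``With high probability'' means with $\P_\xi$-probability tending to one.

\subsection{Mixture representation}

By Gaussian integration, $\mu_N$ is the $\sigma$-marginal of the probability measure on $\{-1,+1\}^N\times\R^M$ with density proportional to $\exp(-|x|^2/(2\beta)+\sigma\cdot Gx)$. Given $x$, the spins are independent with means $\tanh(g_j\cdot x)$. For $I\subset[N]$ and $y\in\R^M$ define the probability measure
\begin{equation}\label{eq:Q}
Q_{I,y}(dx)\propto e^{-U(x)}dx,\qquad U(x)=\frac{|x|^2}{2\beta}-\sum_{j\notin I}\log\cosh(g_j\cdot x)-y\cdot x .
\end{equation}
The law of $x$ given $\sigma_I=s$ is $Q_{I,y}$ with $y=G_I^\top s$. Writing $\E_{I,y}$ for the expectation under $Q_{I,y}$, we set
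\[
\bar x^I(y)=\E_{I,y}[x],\qquad m^I_j(y)=\mathbf 1_{\{j\notin I\}}\E_{I,y}[\tanh(g_j\cdot x)],\qquad A^I=\nabla\bar x^I,\qquad W^I=\nabla m^I .
\]
Thus $A^I(y)$ is the covariance matrix of $Q_{I,y}$, and $m_j^I(G_I^\top s)$ is the conditional magnetization of a site $j\notin I$. The maps $\bar x^I$ and $m^I$ are odd and depend only on the rows of $G$ outside $I$.

A \emph{path} of length $k$ is a sequence $(i_t,s_t)_{t\le k}$ of distinct sites and of signs. Along a path we write
\begin{gather*}
I_t=\{i_1,\dots,i_t\},\qquad y_t=\sum_{u\le t}s_ug_{i_u},\qquad m(t)=m^{I_t}(y_t),\qquad p_t=m_{i_t}(t-1),\\
b(t)=\tfrac12\big(m^{I_t}(y_{t-1}+g_{i_t})-m^{I_t}(y_{t-1}-g_{i_t})\big).
\end{gather*}
So $p_t$ is the bias of the $t$-th spin just before it is seen, and $b(t)$ is its influence on the other sites. For $j\notin I_t$, the magnetization $m_j(t)$ is an affine function of $s_t$ with slope $b_j(t)$. Averaging over $s_t$ with mean $p_t$ gives $m_j(t-1)$. Hence $m(0)=0$ and
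\begin{equation}\label{eq:incr}
m_j(t)=m_j(t-1)+b_j(t)(s_t-p_t),\qquad j\notin I_t .
\end{equation}

\subsection{Control of the mixing measure}

Fix $K$ with $(1+\sqrt\alpha)^2<K<1/\beta$. Let $\cG_N$ be the event that
\[
\|G\|_\op^2\le K,\qquad \|G_B\|^2_\op\le\rho_k^2:=C_0\frac{M+h_k}N\quad\text{whenever }|B|\le k\le N .
\]
If $\alpha=0$, we also require $\|G^\top G-\Id\|_\op\le\delta_N$, where $\delta_N\to0$ slowly enough. For a large absolute constant $C_0$ we have $\P_\xi(\cG_N)\to1$. Indeed, $\|G\|_\op^2\to(1+\sqrt\alpha)^2$ in probability if $\alpha>0$ \cite{YBK}, and $\|G^\top G-\Id\|_\op\to0$ in probability if $\alpha=0$ \cite[Theorem 4.6.1]{Ver}. The bound on $G_B$ follows by a union bound from
\[
\P_\xi\big(\sqrt N\|G_B\|_\op>C(\sqrt{|B|}+\sqrt M+u)\big)\le2e^{-u^2},
\]
see \cite[Theorem 4.4.5]{Ver}, with $u^2=3h_k$. We abbreviate $\rho=\rho_k$ and note that $\rho\le C$.

Let $\cG_N^I\supset\cG_N$ be the event that the rows outside $I$ can be completed to a matrix in $\cG_N$. It is independent of $G_I$. Any statement about the rows outside $I$ that holds on $\cG_N$ also holds on $\cG_N^I$.

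On $\cG_N$ we have $\nabla^2U\ge(\beta^{-1}-\|G\|_\op^2)\Id$. The Brascamp--Lieb inequality \cite{BL} therefore gives, for all $I$ and $y$,
\begin{equation}\label{eq:BL}
\Var_{I,y}(f)\le\big(\beta^{-1}-\|G\|_\op^2\big)^{-1}\E_{I,y}|\nabla f|^2\le C\,\E_{I,y}|\nabla f|^2 .
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $F:\R^M\to\R^d$ be smooth and $\Lambda$-Lipschitz, and put $\Phi(y)=\E_{I,y}[F]$. On $\cG_N$ the following hold for all $y,y'$.
\begin{enumerate}
\item[(a)] $\|\nabla^n\Phi(y)\|_\op\le C\Lambda$ for $n=1,2,3$.
\item[(b)] $\|\nabla\Phi(y)-\nabla\Phi(y')\|_F\le C\Lambda|y-y'|$.
\item[(c)] If $d=1$, then $\|\nabla^2\Phi(y)\|_F\le C\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $w\cdot\Phi$ in directions $z_1,\dots,z_n$ is the joint cumulant of $w\cdot F$ and $z_1\cdot x,\dots,z_n\cdot x$. Applying \eqref{eq:BL} to $f$ and $f^2$ shows that centered $1$-Lipschitz functions $f$ have bounded fourth moments. H\"older's inequality gives (a).

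Let $\tilde F$ and $\tilde x$ be the centered versions of $F$ and $x$. For a $d\times M$ matrix $H$, \eqref{eq:BL} yields
\[
\Var_{I,y}(\tilde F^\top H\tilde x)\le C\,\E_{I,y}\big[\Lambda^2|H\tilde x|^2+|H^\top\tilde F|^2\big]\le C\Lambda^2\|H\|_F^2 .
\]
The derivative of $\tr(H^\top\nabla\Phi)$ in direction $z$ is $\Cov_{I,y}(\tilde F^\top H\tilde x,z\cdot x)$, so (b) follows from the Cauchy--Schwarz inequality. For (c), use $\tr(H\nabla^2\Phi)=\Cov_{I,y}(F,\tilde x^\top H\tilde x)$ and the last display with $x$ in place of $F$.
\end{proof}

\subsection{Bounds that are uniform over all paths}

Let $Y_t$ be a sum of $t$ independent copies of $g_1$, independent of $\xi$. For fixed $(I,s)$ with $|I|=t$, the vector $G_I^\top s$ has the law of $Y_t$ and is independent of the rows outside $I$. For $\Phi:\R^M\to\R^d$ define
\[
\Gamma\Phi(y)^2=N\sum_{\nu=1}^M\max_\pm\big|\Phi(y\pm2N^{-1/2}e_\nu)-\Phi(y)\big|^2 .
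\]
By Taylor's formula,
\begin{equation}\label{eq:taylor}
\Gamma\Phi(y)^2\le8\|\nabla\Phi(y)\|_F^2+\frac8N\sum_{\nu=1}^M\ \sup_{|u|\le2/\sqrt N}|\partial_\nu^2\Phi(y+ue_\nu)|^2 .
\end{equation}
If $\nabla\Phi$ is only Lipschitz, its Lipschitz constant replaces the second derivatives.

\begin{lemma}\label{lem:conc}
For $q\ge2$ we have $\big\||\Phi(Y_t)-\E\Phi(Y_t)|\big\|_q\le C\sqrt{qt/N}\,\|\Gamma\Phi(Y_t)\|_q$.
\end{lemma}

\begin{proof}
A real function $f$ of independent signs satisfies
\[
\|f-\E f\|_q\le C\sqrt q\,\Big\|\Big(\sum_n(f-f^{(n)})^2\Big)^{1/2}\Big\|_q,
\]
where $f^{(n)}$ is $f$ with the $n$-th sign flipped \cite[Theorem 2]{BBLM}. This is the claim for $d=1$. Summing over coordinates gives the claim for $q=2$ and any $d$. The general case follows by applying the case $d=1$ to $|\Phi-\E\Phi(Y_t)|$.
\end{proof}

We turn moment bounds into tail bounds by $\P(|f|>e\|f\|_q)\le e^{-q}$. We also use that the unit sphere of $\R^B$ has a $\frac12$-net of size at most $5^{|B|}$, and that $|z_B|\le2\max_ww\cdot z_B$, where $w$ runs through this net.

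\begin{lemma}\label{lem:unif}
Let $k\le N$ and $\delta>0$. For $|I|\le k$ let $\Phi^I:\R^M\to\R^N$ be smooth, odd and determined by the rows outside $I$. Suppose that on $\cG_N$, for all $|B|\le k$,
\[
\|\nabla\Phi^I_B\|_\op+\|\nabla^2\Phi_B^I\|_\op\le C\rho\ \text{ everywhere},\qquad\|\nabla\Phi_B^I(y)\|_\op\le\delta\rho\ \text{ if }|y|^2\le4Kk .
\]
Then on $\cG_N$, outside an event of probability $2e^{-2h}$, all paths of length $k$ satisfy, for all $t$,
\begin{align*}
\|\Phi^{I_t}(y_t)\|_{(k)}^2&\le C(\delta+\rho)^2\,\frac hN\Big(|y_t|^2+\frac{kM}N\Big),\\
\|\Phi^{I_t}(y_{t-1}+g_{i_t})-\Phi^{I_t}(y_{t-1}-g_{i_t})\|_{(k)}^2&\le C(\delta+\rho)^2\,\frac{hM}{N^2}.
\end{align*}
\end{lemma}

\begin{proof}
On $\cG_N$ we have $|y_t|^2\le Kk$ for all paths, and $M/N\le K$. If $M\le h$, then $\rho^2\le Ch/N$, and both bounds follow from the mean value theorem and $\Phi^I(0)=0$.

Now let $M>h$, so that $\rho^2\le CM/N$, and put $q=8h$. Fix $(I,s)$ with $|I|=t$, a set $B$ and a unit vector $w\in\R^B$. Condition on the rows outside $I$ and assume $\cG_N^I$. The function $f=w\cdot\Phi^I_B$ is odd, so $\E f(Y_t)=0$. The coordinates of $Y_t$ are independent and subgaussian, whence $\||Y_t|\|_q\le C\sqrt{(M+q)t/N}$ by \cite[Theorem 3.1.1]{Ver}. Thus $\P(|Y_t|^2>4Kk)^{1/q}\le C\rho$, and \eqref{eq:taylor} gives $\|\Gamma f(Y_t)\|_q\le C\rho(\delta+\rho)$. By Lemma~\ref{lem:conc}, outside an event of probability $e^{-q}$,
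\[
f(G_I^\top s)^2\le C\rho^2(\delta+\rho)^2\,\frac{hk}N\le C(\delta+\rho)^2\,\frac hN\,\frac{kM}N .
\]

For the second bound, fix also $i\in I$ and condition on all rows except $g_i$, assuming $\cG_N^{\{i\}}$. Let $y'=\sum_{j\in I\setminus\{i\}}s_jg_j$. The function $z\mapsto f(y'+z)-f(y'-z)$ is odd, and $|y'\pm Y_1|^2\le4Kk$. Lemma~\ref{lem:conc} with $t=1$ bounds its square at $z=g_i$ by $C\rho^2(\delta+\rho)^2h/N$, outside an event of probability $e^{-q}$.

With $w$ in a $\frac12$-net, there are at most $e^{2h}k10^k\le e^{6h}$ choices of $(I,s,i,B,w)$. A union bound finishes the proof.
\end{proof}

\begin{corollary}\label{cor:unif}
With high probability, for all $k\le N$, all paths of length $k$ and all $t$,
\begin{equation}\label{eq:unif}
\|m(t)\|^2_{(k)}\le C\frac hN\Big(|y_t|^2+\frac{kM}N\Big),\qquad\|b(t)\|_{(k)}^2\le C\frac{hM}{N^2}.
\end{equation}
\end{corollary}

\begin{proof}
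The map $x\mapsto(\tanh(g_j\cdot x))_{j\in B\setminus I}$ is $\rho$-Lipschitz on $\cG_N$. By Lemma~\ref{lem:deriv}(a), Lemma~\ref{lem:unif} applies to $m^I$ with $\delta=C$. Finally, $\sum_k2e^{-2h_k}\le2/N$.
\end{proof}

\section{Proof of Theorem \ref{thm:entropy}}\label{sec:entropy}

Fix the patterns and an observer of depth $k$. Its record is a random path. In this section $\E$ denotes the expectation under $\mu_N$, and $\cF_t$ is the $\sigma$-field generated by $s_1,\dots,s_t$. The quantities $i_t$, $p_t$ and $b(t)$ are $\cF_{t-1}$-measurable. The variables $\eta_t=s_t-p_t$ are martingale differences with $|\eta_t|\le2$ and conditional variance $1-p_t^2$. Put
\[
V=\sum_{t=1}^kp_t^2,\qquad X(t)=\sum_{u\le t}b(u)\eta_u\in\R^N .
\]
By \eqref{eq:incr}, $X_j(t)=m_j(t)$ as long as $j$ has not been inspected. Afterwards $X_j$ is frozen, so that $X_{i_t}(k)=p_t$. For $\lambda\ge0$ let
\[
\Psi_\lambda(z)=\sum_{j=1}^N(|z_j|-\lambda)_+^2,\qquad B_t(\lambda)=\{j\notin I_t:\ |m_j(t-1)|+2|b_j(t)|>\lambda\}.
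\]

\begin{lemma}\label{lem:ito}
If $\lambda\ge0$ is $\cF_{t-1}$-measurable, then
\[
\E[\Psi_\lambda(X(t))\mid\cF_{t-1}]\le\Psi_\lambda(X(t-1))+\sum_{j\in B_t(\lambda)}b_j(t)^2 .
\]
\end{lemma}

\begin{proof}
The function $\phi(z)=(|z|-\lambda)_+^2$ vanishes on $[-\lambda,\lambda]$ and has a $2$-Lipschitz derivative. Hence
\[
\phi(z+u)\le\phi(z)+\phi'(z)u+u^2\mathbf 1_{\{|z|+|u|>\lambda\}} .
\]
Take $z=X_j(t-1)$ and $u=b_j(t)\eta_t$, and recall that $b_j(t)=0$ for $j\in I_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Assume $\cG_N$ and \eqref{eq:unif}. A sign with mean $p$ has relative entropy at most $p^2$ with respect to $\pi$. By the chain rule,
\[
\KL(\mu_N^\cO\,\|\,\pi^{\otimes k})\le\E V .
\]
Define predictable, nondecreasing levels $\lambda_t$ by
\[
\lambda_t^2=C_1\frac\ell N\Big(\max_{u<t}|y_u|^2+\frac{kM}N\Big).
\]
If $C_1$ is large, \eqref{eq:unif} gives $(\|m(t-1)\|_{(k)}+2\|b(t)\|_{(k)})^2\le k\lambda_t^2$, and so $|B_t(\lambda_t)|\le k$. Since $\Psi_\lambda$ decreases in $\lambda$, Lemma~\ref{lem:ito} and \eqref{eq:unif} yield $\E\Psi_{\lambda_k}(X(k))\le CkhM/N^2$. Moreover,
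\[
V=\sum_{j\in I_k}X_j(k)^2\le2k\lambda_k^2+2\Psi_{\lambda_k}(X(k)).
\]
To bound $\lambda_k$, write $y_t=\sum_{u\le t}\eta_ug_{i_u}+\sum_{u\le t}p_ug_{i_u}$. Doob's inequality for the first sum and $\|G\|_\op^2\le K$ for the second give $\E\max_t|y_t|^2\le8kM/N+2K\,\E V$. Altogether,
\[
\E V\le C\frac{khM}{N^2}+C_2\frac hN\,\E V .
\]
If $C_2h/N\le\frac12$, this proves the entropy bound.

Otherwise $k/N$ is bounded below by a positive constant, and a bound $CM$ suffices. By the data processing inequality, convexity of relative entropy and \eqref{eq:BL},
\[
\KL(\mu_N^\cO\,\|\,\pi^{\otimes k})\le\KL(\mu_N\,\|\,\pi^{\otimes N})\le\E_{\emptyset,0}\sum_j\tanh^2(g_j\cdot x)\le K\,\E_{\emptyset,0}|x|^2\le CM .
\]
The statement on $D_N^{(\infty)}(k)$ follows from Pinsker's inequality.
\end{proof}

\section{When adaptive propagation of chaos stops --- Proof of Theorem \ref{thm:profile}}\label{sec:profile}

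From now on the assumptions of Theorem~\ref{thm:profile} are in force. Constants may also depend on $c$ and on the parameters $\eps$ and $L$ below. Put
\[
v=\frac M{N^2}\,\frac{\chi^2}{1-\alpha\chi^2},\qquad a_t=\sqrt{2vt\ell},\qquad\theta=\frac{c^2\chi^2}{2(1-\alpha\chi^2)}=\frac{c^2\beta^2}{2((1-\beta)^2-\alpha\beta^2)} .
\]
Here $\alpha\chi^2<1$ by \eqref{eq:ass}. The assumption on $k$ implies
\begin{equation}\label{eq:scales}
k\to\infty,\qquad\ell\sim\tfrac12\log M,\qquad h=o(N),\qquad\frac{khM}{N^2}\asymp1,\qquad ka_k^2=2vk^2\ell\to2\theta .
\end{equation}
In particular, the second bound in \eqref{eq:unif} becomes
\begin{equation}\label{eq:b}
\|b(t)\|_{(k)}^2\le C/k .
\end{equation}
Call a path \emph{$(\eps,L)$-regular at time $t$} if
\begin{align*}
\#\{j\notin I_t:\ |m_j(t)|>a_t+\eps a_k\}&\le Lk,\\
\#\{j\notin I_t:\ |m_j(t)|\ge a_t-\eps a_k\}&\ge k .
\end{align*}
The second condition is automatic if $a_t\le\eps a_k$. Apart from \eqref{eq:b}, the following proposition is all we need to know about the disorder. It is proved in Sections~\ref{sec:zero} and~\ref{sec:pos}.

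\begin{proposition}\label{prop:key}
The following convergences hold in $\P_\xi$-probability.
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1)$ there is $L$ such that
\[
\max_\cO\ \mu_N^\cO\big(\text{the path is not $(\eps,L)$-regular at some time }t\le k\big)\longrightarrow0 .
\]
\item[(b)] For every $L\in\mathbb N$,
\[
\max_{\mathrm{paths}}\ \max_{|B|\le Lk}\ \sum_{t=1}^k|b_B(t)|^2\longrightarrow0 .
\]
\end{enumerate}
\end{proposition}

Convergence in probability can be checked along almost surely convergent subsequences. We may therefore fix a sequence of patterns for which \eqref{eq:b} holds and the convergences in Proposition~\ref{prop:key} hold for all rational $\eps$ in (a) and all $L$ in (b). We also fix an arbitrary sequence of observers. For the rest of this section, probabilities refer to $\mu_N$.

The first lemma shows that $a_t$ is an envelope for all the martingales $X_j$, up to a negligible total overshoot.

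\begin{lemma}\label{lem:envelope}
Let $\eps\in(0,1)$ be rational and $\omega_j=\max_{t\le k}(|X_j(t)|-a_t-5\eps a_k)_+$. Then $\sum_j\omega_j^2\to0$ in probability.
\end{lemma}

\begin{proof}
Take $L$ from Proposition~\ref{prop:key}(a), and let $\zeta$ be the first time at which the path is not $(\eps,L)$-regular. For $t>\zeta$ replace $b(t)$ by $0$ and $B_t(\lambda)$ by $\emptyset$. This change is predictable, so Lemma~\ref{lem:ito} remains valid. It affects $X$ only on an event of vanishing probability.

Fix a deterministic time $t_0=t_0(N)\le k$ and set
\[
\lambda_n=a_{t_0}+n\eps a_k,\qquad\Sigma(\lambda)=\sum_{t\le t_0}\ \sum_{j\in B_t(\lambda)}b_j(t)^2 .
\]
Each $(|X_j|-\lambda)_+$ is a nonnegative submartingale. By Doob's inequality and Lemma~\ref{lem:ito},
\begin{equation}\label{eq:doob}
\E\sum_j\max_{t\le t_0}(|X_j(t)|-\lambda)_+^2\le4\,\E\Sigma(\lambda).
\end{equation}
We use this twice. By \eqref{eq:b} and $a_k^2\asymp1/k$, at each time only a bounded number of sites satisfy $2|b_j(t)|>\eps a_k$. So the set $J$ of sites for which this ever happens has size at most $Ck$.

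First take $\lambda=\lambda_2$. A site in $B_t(\lambda_2)\setminus J$ satisfies $|m_j(t-1)|>\lambda_1$. By regularity, $|B_t(\lambda_2)|\le Ck$ for $t\le t_0$, and \eqref{eq:b} gives $\Sigma(\lambda_2)\le C$. Hence, by \eqref{eq:doob}, the set
\[
J'=\{j:\ \max_{t\le t_0}|X_j(t)|>\lambda_3\}
\]
satisfies $\E|J'|\le C(\eps a_k)^{-2}\le Ck$.

Now take $\lambda=\lambda_4$. All the sets $B_t(\lambda_4)$, $t\le t_0$, lie in the single set $J\cup J'$, and $|J\cup J'|/k$ is tight. By Proposition~\ref{prop:key}(b), $\Sigma(\lambda_4)\to0$ in probability. Since $\Sigma(\lambda_4)\le\Sigma(\lambda_2)\le C$, the left side of \eqref{eq:doob} tends to zero for $\lambda=\lambda_4$.

Finally, fix an integer $R>\eps^{-2}$ and let $t_0$ run through $\lceil k/R\rceil,\lceil2k/R\rceil,\dots,k$. For large $N$, every $t\le k$ has such a $t_0\ge t$ with $a_{t_0}\le a_t+\eps a_k$. Summing the $R$ bounds proves the lemma.
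\end{proof}

\begin{lemma}\label{lem:V}
We have $\max_t|p_t|\to0$ in probability. If the observers work in $r$ rounds, then $(V-(1-1/r)\theta)_+\to0$ in probability. For the greedy observers, $V\to(1-1/r)\theta$ in probability.
\end{lemma}

\begin{proof}
The first claim follows from $|p_t|\le6a_k+\omega_{i_t}$.

Let $t^*$ be the number of spins inspected before the batch containing $i_t$. For $r=\infty$ we use batches of size one, so $t^*=t-1$. Put $p_t^*=X_{i_t}(t^*)=m_{i_t}(t^*)$. For $j=i_t$ we have
\[
p_t-p_t^*=\sum_{u\le k}\mathbf 1_{\{j\text{ lies in the batch of }i_u\}}\,b_j(u)\eta_u .
\]
For each fixed $j$ the indicator is $\cF_{u-1}$-measurable. Summing over $j$ and using Proposition~\ref{prop:key}(b), we get
\[
\E\sum_t(p_t-p_t^*)^2\le\E\sum_u|b_{I_k}(u)|^2\longrightarrow0 .
\]
We may thus replace $p_t$ by $p_t^*$ in $V$. If the batches have sizes $k_1,k_2,\dots$, then
\[
\sum_ta_{t^*}^2=2v\ell\sum_{n<n'}k_nk_{n'}=v\ell\Big(k^2-\sum_nk_n^2\Big)\le\Big(1-\frac1r\Big)vk^2\ell ,
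\]
with equality up to $o(1)$ for the batch sizes of the greedy observer. Every observer satisfies $|p_t^*|\le a_{t^*}+5\eps a_k+\omega_{i_t}$. On paths that are regular at all times, the greedy observer also satisfies $|p_t^*|\ge a_{t^*}-\eps a_k$. Now apply the triangle inequality in $\R^k$, Lemma~\ref{lem:envelope} and \eqref{eq:scales}, and let $\eps\to0$.
\end{proof}

It remains to pass from $V$ to the total variation distance.

\begin{lemma}\label{lem:TV}
Let $k\to\infty$, and let $P_N$ be laws on $\{-1,+1\}^k$ with successive conditional means $p_t$. Put $V=\sum_tp_t^2$, let $\vartheta\ge0$, and assume $\max_t|p_t|\to0$ in $P_N$-probability.
\begin{enumerate}
\item[(a)] If $V\to\vartheta$ in probability, then $\TV(P_N,\pi^{\otimes k})\to\erf(\sqrt{\vartheta/8})$.
\item[(b)] If $(V-\vartheta)_+\to0$ in probability, then $\limsup\TV(P_N,\pi^{\otimes k})\le\erf(\sqrt{\vartheta/8})$.
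\end{enumerate}
\end{lemma}

\begin{proof}
(a) The likelihood ratio is $L_N=\prod_t(1+p_ts_t)$. By Taylor expansion,
\[
\log L_N=\sum_tp_t(s_t-p_t)+\frac V2+o(1)\qquad\text{in $P_N$-probability}.
\]
The sum is a martingale with conditional variance $\sum_tp_t^2(1-p_t^2)\to\vartheta$. Its increments are bounded by the predictable quantities $2|p_t|$, so the conditional Lindeberg condition holds. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, $\log L_N$ converges in law to $Z\sim\mathcal N(\vartheta/2,\vartheta)$. Hence
\[
\TV(P_N,\pi^{\otimes k})=\E_{P_N}(1-L_N^{-1})_+\longrightarrow\E(1-e^{-Z})_+=\erf(\sqrt{\vartheta/8}).
\]

(b) Append $k$ further signs which, given the first $k$, are independent with mean $\sqrt{(\vartheta-V)_+/k}$. This cannot decrease the distance to the uniform law, and (a) applies to the extended sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
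Let $\vartheta=(1-1/r)\theta$, so that $\erf(\sqrt{\vartheta/8})$ is the asserted limit. Lemmas~\ref{lem:V} and~\ref{lem:TV}(b), applied to observers attaining $D_N^{(r)}(k)$, give the upper bound. Lemmas~\ref{lem:V} and~\ref{lem:TV}(a) show that the greedy observers attain it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
The quantity $D_N^{(r)}(k)$ is nondecreasing in $k$, since sites may be added to the last batch. Letting $c\to\infty$ in Theorem~\ref{thm:profile} with $r=2$ gives the first claim. For $r=1$ the limit is zero for every $c$. By a diagonal argument it remains zero when $c=c_N\to\infty$ slowly enough.
\end{proof}

\section{Proof of Proposition \ref{prop:key} for $\alpha=0$}\label{sec:zero}

In this section $\rho\to0$ and $v=\chi^2M/N^2$. We show that the conditional magnetizations are governed by the fields $\chi g_j\cdot y_t$.

\begin{lemma}\label{lem:cov}
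On $\cG_N$ we have $\|A^I(y)-\chi\Id\|_\op=o(1)$, uniformly in the patterns, in $|I|\le k$ and in $|y|^2\le4Kk$.
\end{lemma}

\begin{proof}
Since $\|G\|_\op\to1$, \eqref{eq:BL} gives $A^I(y)\le(\chi+o(1))\Id$. Integration by parts gives $\Cov_{I,y}(x,\nabla U)=\Id$ and $\Cov_{I,y}(\nabla U)=\E_{I,y}\nabla^2U$. The Cauchy--Schwarz inequality then yields the Cram\'er--Rao bound $A^I(y)\ge(\E_{I,y}\nabla^2U)^{-1}$. By \eqref{eq:Q},
\[
\E_{I,y}\nabla^2U=\beta^{-1}\Id-G^\top G+\sum_j\Delta_jg_jg_j^\top,
\]
where $\Delta_j=1$ for $j\in I$ and $\Delta_j=\E_{I,y}\tanh^2(g_j\cdot x)$ otherwise. We have
\[
\sum_j\Delta_j\le k+K\big(\tr A^I(y)+|\bar x^I(y)|^2\big)\le n:=\lceil C(k+M)\rceil=o(N).
\]
A vector in $[0,1]^N$ with sum at most $n$ is a convex combination of indicators of sets of size at most $n$. Hence $\|\sum_j\Delta_jg_jg_j^\top\|_\op\le\rho_n^2\to0$, and so $A^I(y)\ge(\chi-o(1))\Id$.
\end{proof}

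\begin{lemma}\label{lem:lin0}
With high probability the following holds, uniformly over all paths and times. There are vectors $d(t)$ and $d'(t)$ such that for $j\notin I_t$,
\[
m_j(t)=\tanh(\chi g_j\cdot y_t)+d_j(t),\qquad|b_j(t)|\le\chi|g_j\cdot g_{i_t}|+d_j'(t).
\]
They satisfy $\|d'(t)\|^2_{(k)}=o(1/k)$ and, if $|y_t|^2\le2kM/N$, also $\|d(t)\|_{(k)}=o(1)$.
\end{lemma}

\begin{proof}
Write $\bar x=\bar x^I(y)$. For $j\notin I$ put
\[
\Phi_j^I(y)=g_j\cdot(\bar x-\chi y),\qquad\tilde\Phi_j^I(y)=m_j^I(y)-\tanh(g_j\cdot\bar x),
\]
and let both vanish for $j\in I$. Then $m_j^I(y)=\tanh(\chi g_j\cdot y+\Phi_j^I(y))+\tilde\Phi_j^I(y)$ for $j\notin I$. In view of \eqref{eq:scales}, it suffices to check the hypotheses of Lemma~\ref{lem:unif} for both maps with some $\delta=o(1)$.

The global derivative bounds follow from Lemma~\ref{lem:deriv}(a) and the chain rule. For $\Phi^I$, the bound with $\delta=o(1)$ is Lemma~\ref{lem:cov}. For $\tilde\Phi^I$, let $w$ be a unit vector supported on $B\setminus I$. Then $\nabla(w\cdot\tilde\Phi^I)(y)=\Cov_{I,y}(x,F)$, where
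\[
F(x)=\sum_jw_j\big(\tanh(g_j\cdot x)-\tanh'(g_j\cdot\bar x)\,g_j\cdot x\big).
\]
Since $|\tanh''|\le1$, we have $|\nabla F(x)|^2\le\rho^2\sum_jw_j^2(g_j\cdot(x-\bar x))^2$. By \eqref{eq:BL}, $\Var_{I,y}(F)\le C\rho^2M/N$. So we may take $\delta=C\sqrt{M/N}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(b) for $\alpha=0$]
By Lemma~\ref{lem:lin0},
\[
\sum_t|b_B(t)|^2\le2\chi^2\sum_{i,j\in B\cup I_k,\ i\ne j}(g_i\cdot g_j)^2+o(1).
\]
Splitting $B\cup I_k$ at random into two parts shows that the sum on the right is at most $4\max\sum_{j\in B''}|G_{B'}g_j|^2$. The maximum is over disjoint sets $B',B''$ of size at most $(L+1)k$, and there are at most $e^{Ch}$ such pairs. Condition on $G_{B'}$ and apply Lemma~\ref{lem:quad} with $q$ a large multiple of $h$. With high probability the maximum is at most $C(k^2M/N^2+h/N)$, which tends to zero by \eqref{eq:scales}.
\end{proof}

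\begin{proof}[Proof of Proposition \ref{prop:key}(a) for $\alpha=0$]
Call $y\in\R^M$ \emph{typical at time $t$} if
\[
\Big||y|^2-\frac{tM}N\Big|\le\frac{\eps^2}{64}\,\frac{kM}N,\qquad\sum_\nu y_\nu^4\le\frac{M^{3/2}k^2}{N^2}.
\]

\emph{Typical fields give regular paths.} Fix $(I,s)$ with $|I|=t$, condition on $G_I$, and suppose that $y=G_I^\top s$ is typical. The variables $S_j=\chi g_j\cdot y$, $j\notin I$, are i.i.d.\ Rademacher sums with $|\sqrt{2\ell\Var S_j}-a_t|\le\eps a_k/8$. Let $\kappa=\eps/16$ and $L'=\lceil3/\kappa\rceil$. By Lemma~\ref{lem:tails}, the probability that $L'k$ of the $|S_j|$ exceed $a_t+\eps a_k/4$ is at most
\[
\binom N{L'k}\big(2e^{-(1+\kappa)\ell}\big)^{L'k}\le e^{-\kappa L'h}\le e^{-3h}.
\]
If $a_t>\eps a_k$, then $|y|^2\asymp kM/N$, so $\ell\sum_\nu y_\nu^4/|y|^4\le C\ell/\sqrt M\to0$. By Lemma~\ref{lem:tails}, the number of $j$ with $|S_j|\ge a_t-\eps a_k/4$ is then binomial with mean at least $ke^{\kappa\ell}/3\gg h$. By Chernoff's bound it is smaller than $2k$ with probability at most $e^{-3h}$.

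There are at most $e^{2h}$ pairs $(I,s)$, so with high probability neither exception occurs for any of them. By Lemma~\ref{lem:lin0} and $ka_k^2\asymp1$, fewer than $k$ sites have $|d_j(t)|>\eps a_k/2$ when $y_t$ is typical. Since $a_k\to0$, we have $\tanh z=z+o(a_k)$ for $|z|\le a_k$. It follows that, with high probability, every path is $(\eps,L'+1)$-regular at every time at which $y_t$ is typical.

\emph{The fields are typical under $\pi^{\otimes k}$.} Fix patterns in $\cG_N$ and an observer, and let the record have law $\pi^{\otimes k}$. Each coordinate of $\sqrt Ny_t$ is then a simple random walk. Hence $\E\max_t\sum_\nu y_{t,\nu}^4\le CMk^2/N^2$, and the second condition fails at some time with probability $O(M^{-1/2})$. Next,
\[
|y_t|^2-\frac{tM}N=2\sum_{u\le t}s_u\,g_{i_u}\cdot y_{u-1}
\]
is a martingale. Split $\{1,\dots,k\}$ into $R$ intervals of length at most $\lceil k/R\rceil$. On an interval starting at $t_0+1$ write $y_{u-1}=y_{t_0}+(y_{u-1}-y_{t_0})$. We have $\sum_u(g_{i_u}\cdot y_{t_0})^2\le\rho^2|y_{t_0}|^2$ and $\E|y_{u-1}-y_{t_0}|^2\le kM/(RN)$. Doob's inequality gives
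\[
\E\max_t\Big(|y_t|^2-\frac{tM}N\Big)^2\le C\Big(R\rho^2+\frac{kM}{RN}\Big)\frac{kM}N .
\]
Now $\rho^2N/(kM)=C_0(1/k+\ell/M)\to0$, and $R$ is arbitrary. So the left side is $o((kM/N)^2)$. Thus the event $E$ that some $y_t$ is not typical satisfies $\pi^{\otimes k}(E)\to0$, uniformly in the observer.

\emph{Change of measure.} By Theorem~\ref{thm:entropy} and \eqref{eq:scales}, with high probability $\KL(\mu_N^\cO\|\pi^{\otimes k})\le C$ for all observers. The entropy inequality
\[
\mu_N^\cO(E)\le\frac{\KL(\mu_N^\cO\,\|\,\pi^{\otimes k})+\log2}{\log(1/\pi^{\otimes k}(E))}
\]
finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:key} for $\alpha>0$}\label{sec:pos}

In this section
\[
\ell\asymp\log N,\qquad\frac hN\asymp\frac1k,\qquad\frac{k^2}N\to0,\qquad Nv\to\gamma:=\frac{\alpha\chi^2}{1-\alpha\chi^2}.
\]
Since $|y_t|^2\le Kk$, the first bound in \eqref{eq:unif} gives $\|m(t)\|_{(k)}\le C$ for all paths. Lemma~\ref{lem:cov} is no longer available. We linearize instead by second order concentration, in the spirit of \cite{BGS}.

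\begin{lemma}\label{lem:second}
Fix the rows outside $I$ and assume $\cG_N^I$. Let $y\in\R^M$, $t\ge1$ and $\overline W=\E W^I(y+Y_t)$. Then $\|\overline W\|_\op\le C$, and for all unit vectors $w\in\R^N$ and $q\ge2$,
\[
\big\|w\cdot\big(m^I(y+Y_t)-\E m^I(y+Y_t)-\overline WY_t\big)\big\|_q\le C\frac{qt}N .
\]
\end{lemma}

\begin{proof}
Let $f(z)=w\cdot(m^I(y+z)-\overline Wz)$. By Lemma~\ref{lem:deriv}, the quantities $\|\overline W\|_\op$, $\|\nabla^2f\|_F$ and $\|\nabla^3f\|_\op$ are bounded. So \eqref{eq:taylor} gives $\Gamma(\nabla f)\le C$. Since $\E\nabla f(Y_t)=0$, Lemma~\ref{lem:conc} yields $\||\nabla f(Y_t)|\|_q\le C\sqrt{qt/N}$. Moreover,
\[
\sum_\nu\sup_{|u|\le2/\sqrt N}|\partial_\nu^2f(z+ue_\nu)|^2\le2\|\nabla^2f(z)\|_F^2+C\frac MN\le C .
\]
Hence $\Gamma f\le C(|\nabla f|+N^{-1/2})$ by \eqref{eq:taylor}. A second application of Lemma~\ref{lem:conc} proves the claim.
\end{proof}

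Next we identify the constant $\gamma$ by a cavity computation. Let $A=A^\emptyset(0)$, and let $W_j\in\R^M$ be the $j$-th row of $W^\emptyset(0)$.

\begin{lemma}\label{lem:rows}
We have $\max_j\big||W_j|^2-\gamma\big|\to0$ in $\P_\xi$-probability.
\end{lemma}

\begin{proof}
We work on $\cG_N$. Conditioning on the fair sign $\sigma_j$ and using the symmetry $x\mapsto-x$ gives
\begin{equation}\label{eq:cavity}
W_j=\bar x^{\{j\}}(g_j),\qquad A=A^{\{j\}}(g_j)+W_jW_j^\top .
\end{equation}
The matrix $A_j=A^{\{j\}}(0)$ is independent of $g_j$. By Lemma~\ref{lem:deriv}, the quantities $|W_j|$, $\|A\|_\op$, $\|A_j\|_\op$ and $\|A-A_j\|_F$ are bounded.

For $\lambda\in[1,2]$ let $\Phi_\lambda(z)=\bar x^{\{j\}}(\lambda z)-\lambda A_jz$. This map is odd. On $\cG_N^{\{j\}}$, Lemma~\ref{lem:deriv} and \eqref{eq:taylor} give $\Gamma\Phi_\lambda(Y_1)\le C$. Apply Lemma~\ref{lem:conc} with $q=2\log N$. With high probability, $|\Phi_\lambda(g_j)|\le N^{-1/3}$ for all $j$ and for both $\lambda=1$ and $\lambda=1+N^{-1/6}$. The second derivative of $\lambda\mapsto\Phi_\lambda(g_j)$ is bounded, so its first derivative at $\lambda=1$ is $O(N^{-1/6})$. Therefore, in Euclidean norm and uniformly in $j$,
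\[
W_j=A_jg_j+o(1),\qquad A^{\{j\}}(g_j)\,g_j=A_jg_j+o(1).
\]
Put $\tau_n=N^{-1}\tr A^n$ for $n=1,2$. Then $N^{-1}\tr A_j^n=\tau_n+O(N^{-1/2})$. For a fixed matrix $H$ of bounded operator norm and $0<u\le1$, the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver} gives $\P(|g_j\cdot Hg_j-N^{-1}\tr H|>u)\le2e^{-Nu^2/C}$. We use it for $H=A_j$ and $H=A_j^2$. Together with \eqref{eq:cavity} this shows that, with high probability and uniformly in $j$,
\[
g_j\cdot W_j=\tau_1+o(1),\qquad|W_j|^2=\tau_2+o(1),\qquad Ag_j=(1+\tau_1)W_j+o(1).
\]
Integration by parts under $Q_{\emptyset,0}$ gives
\[
\beta^{-1}A-\sum_jg_jW_j^\top=\Id .
\]
Taking the trace of this identity, and of its product with $A$, we obtain
\[
\beta^{-1}\tau_1-\tau_1=\alpha+o(1),\qquad\beta^{-1}\tau_2-(1+\tau_1)\tau_2=\tau_1+o(1).
\]
Since $\beta^{-1}-1=\chi^{-1}$, it follows that $\tau_1\to\alpha\chi$ and $\tau_2\to\alpha\chi/(\chi^{-1}-\alpha\chi)=\gamma$.
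\end{proof}

\begin{lemma}\label{lem:stable}
On $\cG_N$, for every $I$ with $|I|=t\le k$, the rows of $\overline W=\E W^I(Y_t)$ satisfy
\[
\sum_{j\notin I}|\overline W_j-W_j|^2\le Ck .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:deriv}(b), $\|\overline W-W^I(0)\|_F^2\le C\,\E|Y_t|^2\le Ck$. Let $y=G_I^\top\sigma_I$, so that $|y|^2\le Kk$, and write $\langle\cdot\rangle$ for the average under $\mu_N$. The law of total covariance gives
\[
W_j=\langle W_j^I(y)\rangle+\langle m_j^I(y)\,\bar x^I(y)\rangle,\qquad j\notin I .
\]
Again by Lemma~\ref{lem:deriv}(b), $\|\langle W^I(y)\rangle-W^I(0)\|_F^2\le Ck$. The vector $m^I(y)$ is centered, and it is a conditional expectation of $(\tanh(g_j\cdot x))_{j\notin I}$. By \eqref{eq:BL}, its covariance matrix has bounded operator norm. The Cauchy--Schwarz inequality, applied to each coordinate of $\bar x^I(y)$, yields
\[
\sum_j|\langle m_j^I(y)\,\bar x^I(y)\rangle|^2\le C\langle|\bar x^I(y)|^2\rangle\le Ck .\qedhere
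\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(a) for $\alpha>0$]
We show that with high probability all paths are regular at all times. Time $0$ is trivial. Given $I$ with $1\le|I|=t\le k$, let $\overline W=\E W^I(Y_t)$, and call $j\notin I$ \emph{ordinary} if
\[
\Big|\frac{|\overline W_j|}{\sqrt{Nv}}-1\Big|\le\frac\eps8 .
\]
By Lemmas~\ref{lem:rows} and~\ref{lem:stable}, with high probability, for every $I$ all but $Ck$ sites are ordinary. This property of $I$ involves only the rows outside $I$. Fix $(I,s)$, and fix rows outside $I$ that have this property and satisfy $\cG_N^I$. As there are at most $e^{2h}$ pairs $(I,s)$, it suffices to show that regularity fails with conditional probability at most $2e^{-3h}$.

For $\lambda\ge0$ the function $\varphi=(1+\Psi_\lambda)^{1/2}$ on $\R^N$ is $1$-Lipschitz and has a $1$-Lipschitz gradient. By Lemma~\ref{lem:deriv}(a) and \eqref{eq:taylor}, $\Gamma(\varphi\circ m^I)\le C$. Apply Lemma~\ref{lem:conc} with $q=2$ and $q=3h$, and recall that $hk/N\le C$. Outside an event of probability $e^{-3h}$, the variable $\varphi(m^I(Y_t))$ is within $C$ of its $L^2$ norm. Since $m^I$ is odd, Lemma~\ref{lem:second} with $q=2$ gives
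\[
\E|m^I(Y_t)-\overline WY_t|^2\le CN(k/N)^2\longrightarrow0 .
\]
Put $S_j=\overline W_j\cdot Y_t$ and $m=m^I(G_I^\top s)$. We conclude that, outside an event of probability $e^{-3h}$,
\begin{equation}\label{eq:psi}
\Big|\Psi_\lambda(m)^{1/2}-\Big(\sum_{j\notin I}\E(|S_j|-\lambda)_+^2\Big)^{1/2}\Big|\le C .
\end{equation}
Each $S_j$ is a Rademacher sum with variance $t|\overline W_j|^2/N\le Ck/N$. Lemma~\ref{lem:tails} applies to it if $j$ is ordinary.

Take $\lambda=a_t+\eps a_k/4$. The sum in \eqref{eq:psi} is then at most $C(Ne^{-\ell}+k)k/N\to0$, so $\Psi_\lambda(m)\le C$. Hence at most $C(\eps a_k)^{-2}\le Lk$ sites have $|m_j|>a_t+\eps a_k$, for a suitable $L$.

If $a_t>\eps a_k$, take $\lambda=a_t-\eps a_k$. Every coefficient of $S_j$ is repeated $t>\eps^2k$ times, and $\ell/k\to0$. So the last condition of Lemma~\ref{lem:tails} holds. The sum in \eqref{eq:psi} is therefore at least
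\[
\frac N2\Big(\frac{\eps a_k}2\Big)^2e^{-(1-\kappa)\ell}\asymp e^{\kappa\ell}\longrightarrow\infty .
\]
If fewer than $k$ sites had $|m_j|\ge\lambda$, we would have $\Psi_\lambda(m)\le\|m\|_{(k)}^2$. On the event of Corollary~\ref{cor:unif}, which we may assume, this is bounded, contradicting \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}(b) for $\alpha>0$]
Fix $R\in\mathbb N$. For a path and a set $T\subset\{1,\dots,k\}$ of $R$ times, let $J=\{i_t:t\in T\}$. We claim that with high probability, for all paths, all such $T$ and all $B$ with $|B|\le Lk$ and $B\cap J=\emptyset$,
\begin{equation}\label{eq:claim}
\sum_{t\in T}|b_B(t)|^2\le\frac Ck,\qquad\text{with $C$ independent of $R$}.
\end{equation}
This implies (b). Indeed, for any $B$ with $|B|\le Lk$, apply \eqref{eq:claim} to $B\setminus J$ and average over all $T$. For $j\ne i_t$, the proportion of sets $T$ with $t\in T$ and $j\notin J$ is at least $R/(2k)$ for large $N$. Since $b_{i_t}(t)=0$, we get $\sum_{t\le k}|b_B(t)|^2\le2C/R$, and $R$ is arbitrary.

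To prove the claim, fix the path, $T$ and $B$. Since $\ell\asymp\log N$, there are at most $e^{Ch}$ choices. Let $q=C_3h$ with $C_3$ large and independent of $R$. Condition on the rows outside $J$ and assume $\cG_N^J$. For $t\in T$ let
\[
y_t'=\sum_{u\le t,\ u\notin T}s_ug_{i_u},\qquad z_t=\E m_B^{I_t\cup J}(y_t'+Y_R),\qquad H_t=\E W_B^{I_t\cup J}(y_t'+Y_R).
\]
These do not depend on $G_J$, and $\|H_t\|_\op\le C$, $\|H_t\|_F^2\le Ck$. For each $\varsigma\in\{-1,+1\}^J$, the vector $G_J^\top\varsigma$ has the law of $Y_R$. By Lemma~\ref{lem:second} and a net, outside an event of probability $R2^R5^{Lk}e^{-q}$,
\[
\big|m_B^{I_t\cup J}(y_t'+G_J^\top\varsigma)-z_t-H_tG_J^\top\varsigma\big|\le\frac{CR}k\qquad\text{for all $t\in T$ and all }\varsigma .
\]
Average over $\varsigma=\sigma_J$ under $\mu_N$, conditioned on $\sigma_{i_u}=s_u$ for $u<t$ and on $\sigma_{i_t}=\pm1$. By the tower property, the first term averages to $m_B^{I_t}(y_{t-1}\pm g_{i_t})$. Taking half the difference of the two cases gives
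\begin{equation}\label{eq:bexp}
\Big|b_B(t)-H_tg_{i_t}-\sum_{u\in T,\ u>t}b_{i_u}(t)\,H_tg_{i_u}\Big|\le\frac{CR}k .
\end{equation}
By Lemma~\ref{lem:quad}, outside an event of probability $(R^2+1)e^{-q}$, the sum $\sum_{t\in T}|H_tg_{i_t}|^2$ and each single term $|H_tg_{i_u}|^2$ with $t,u\in T$ are at most $C(Rk+q)/N$. For large $N$ this is at most $C/k$, because $k=o(h)$. Also $|b_{i_u}(t)|\le C/\sqrt k$ by \eqref{eq:b}. So \eqref{eq:bexp} gives $|b_B(t)-H_tg_{i_t}|\le CR/k$, and
\[
\sum_{t\in T}|b_B(t)|^2\le\frac Ck+\frac{CR^3}{k^2}.
\]
The second term is $o(1/k)$. A union bound proves \eqref{eq:claim}.
\end{proof}

\appendix

\section{Rademacher sums and quadratic forms}

We record two standard estimates in the form in which they were used.

\begin{lemma}\label{lem:quad}
Let $H_1,\dots,H_n$ be deterministic matrices with $M$ columns, $n\le N$, and let $q>0$. With probability at least $1-e^{-q}$,
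\[
\sum_{j=1}^n|H_jg_j|^2\le\frac2N\sum_{j=1}^n\|H_j\|_F^2+\frac{4q}N\max_j\|H_j\|_\op^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda=N/(4\max_j\|H_j\|_\op^2)$, and let $Z$ be an independent standard Gaussian vector. Using $\cosh u\le e^{u^2/2}$, and $(1-u)^{-1/2}\le e^u$ on $[0,\frac12]$, we get
\begin{align*}
\E e^{\lambda|H_jg_j|^2}=\E e^{\sqrt{2\lambda}\,Z\cdot H_jg_j}&\le\E e^{\lambda|H_j^\top Z|^2/N}\\
&=\det\Big(\Id-\frac{2\lambda}NH_jH_j^\top\Big)^{-1/2}\le e^{2\lambda\|H_j\|_F^2/N}.
\end{align*}
Multiply over $j$ and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:tails}
In the setting of Section~\ref{sec:profile}, let $\eps\in(0,1)$, $\kappa=\eps/16$ and $t=t(N)\le k$. Let $S=\sum_nw_n\zeta_n$, with independent fair signs $\zeta_n$ and deterministic weights depending on $N$. Assume that
\[
\big|\sqrt{2\ell\Var S}-a_t\big|\le\eps a_k/8 .
\]
Then, for $\lambda=a_t+\eps a_k/4$,
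\[
\P(|S|>\lambda)\le2e^{-(1+\kappa)\ell},\qquad\E(|S|-\lambda)_+^2\le4e^{-\ell}\Var S .
\]
If in addition $\ell\sum_nw_n^4/(\Var S)^2\to0$, then for large $N$,
\[
\P(|S|\ge a_t-\eps a_k/4)\ge e^{-(1-\kappa)\ell}.
\]
\end{lemma}

\begin{proof}
We may assume $\Var S>0$. Put $a=\sqrt{2\ell\Var S}\le2a_k$. Then $\lambda\ge(1+\kappa)a$ and $a_t-\eps a_k/4\le(1-\kappa)a$. By Hoeffding's inequality,
\[
\P(|S|>\lambda+z)\le2e^{-(1+\kappa)\ell}\,e^{-z^2/(2\Var S)},\qquad z\ge0 .
\]
Taking $z=0$ gives the first bound, and integrating against $2z\,dz$ gives the second.

Under the additional assumption, $\log\cosh u=u^2/2+O(u^4)$ implies that for every $u\in\R$,
\[
\ell^{-1}\log\E e^{u\ell S/a}\longrightarrow u^2/4 .
\]
By the G\"artner--Ellis theorem, $S/a$ satisfies a large deviation principle with speed $\ell$ and rate function $z^2$. Hence $\P(S>(1-\kappa)a)=e^{-((1-\kappa)^2+o(1))\ell}$, which exceeds $e^{-(1-\kappa)\ell}$ for large $N$.
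\end{proof}

Since the sequences $t(N)$ and $(w_n)$ are arbitrary, the last bound is uniform over any family of sums for which the additional assumption holds uniformly.

\end{document}
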